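# Solving Euler equations under time-varying dynamics: minimax rates and a regime-length threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how much time variation the nonparametric solution of an asset pricing Euler equation can withstand. The state is an observed, weakly dependent Markov chain on $[0,1]^d$ with marginal densities bounded above and below. The growth-adjusted discount factor $m$ is known and bounded, with $E_tm\le\rho<1$ and $E_tm^\kappa\le1$. The target is the best time-invariant approximation to the price–dividend ratio, of smoothness $s>d/2$. If $\kappa>2$, a two-stage estimator attains the regression rate $T^{-s/(2s+d)}$ however the dynamics vary. If $1<\kappa<2$, it attains $T^{-s/(\kappa's+d)}$, where $\kappa'=\kappa/(\kappa-1)$. No estimator does better, provided $m$ is smooth and monotone and the class is wide enough around an i.i.d. benchmark. For independent states with breaks of size $\epsilon$ at known dates, around a known benchmark with $Em^2>1$, we find the shortest regime length that preserves the regression rate. It is a multiple of $\log T/\log(1/\epsilon)$, with an explicit constant that is sharp as $\epsilon\to0$.

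*JEL classification:* C14, C22, G12

*Keywords:* Euler equation; Minimax lower bound; Structural breaks; Two-stage regression; Price–dividend ratio

## 1. Introduction

In the exchange economy of Lucas (1978), the price–dividend (P/D) ratio solves an Euler equation that depends on the law of motion of the state. Cui, Hong and Li (2020), henceforth CHL, solve this equation without specifying that law. They treat it as an integral equation of the second kind and apply two-stage spline regression. The rate they report is that of ordinary nonparametric regression, which for smoothness $s$ and $d$ state variables is
$$r_T^0=T^{-\alpha},\qquad \alpha=\frac{s}{2s+d}.$$
Their Theorem 3.4 asserts the same rate when the distribution of the state changes over time. That theorem presupposes that one function solves the Euler equation at every date. Changing dynamics, however, normally change prices too.

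In this paper, we determine how far this robustness can be extended. We allow date-specific P/D functions $f_t$ that lie within $\eta$ of their best time-invariant approximation $f$, so that $\eta=0$ is the case of CHL. We assume a bounded discount factor $m$, contractive pricing, a regular and weakly dependent state, and $s>d/2$. The answer depends on an exponent $\kappa>1$ for which $E_tm^\kappa\le1$.

First, we stop the Euler recursion when the cumulative discount factor becomes large, and estimate the stopped equation in two stages. For $\kappa>2$ this attains $r_T^0$ for every $\eta$. For $1<\kappa<2$, and $\eta$ above $r_T^0$ by a power of $\log T$, it attains
$$r_T(\eta)=\left(\frac{\eta^{\kappa'-2}}{T}\right)^{s/(\kappa's+d)},\qquad \kappa'=\frac{\kappa}{\kappa-1}>2. \tag{1}$$

Second, we show that (1) cannot be improved, even by a logarithm, when $m$ is smooth and monotone and the class is wide enough around an i.i.d. benchmark. Any fixed amount of price instability then lowers the exponent of $T$. In the examples, all variables are bounded, the state is observed and mixes geometrically, its marginal law is constant, and every $f_t$ is smooth.

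Third, we show that ordinary structural breaks also cause a loss. We take independent states, i.i.d. within regimes of known dates, with densities within a factor $1\pm\epsilon$ of a known benchmark. If $Em^2>1$, there is a critical regime length of order $\log T/\log(1/\epsilon)$. The rate $r_T^0$ is attainable above it, and every estimator loses a power of $T$ below it. We obtain the sharp constant as $\epsilon\to0$.

The closest earlier results concern policy evaluation. With time-invariant dynamics and a constant discount factor, Chen and Qi (2022) prove that regression rates are minimax. Kallus and Uehara (2022) derive efficiency bounds for time-varying models observed along many independent paths, and show that these bounds can be infinite. Our threshold $\kappa=2$ is a counterpart of that transition. Hu and Wager (2023) obtain slow polynomial minimax rates for a scalar value when part of the state is hidden. Mehrabi and Wager (2024) obtain such rates in time-invariant models with heavy-tailed density ratios. To our knowledge, neither the rate (1) for one path of an observed time-varying chain nor the regime-length threshold has been obtained before.

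Several ingredients are borrowed. The realized present value is the ex post rational price of Grossman and Shiller (1981). Its power tail is due to Kesten (1973), and Lux and Sornette (2002) use the same mechanism for rational bubbles. The exponent $1/\kappa'$ is familiar from heavy-tailed mean estimation (Devroye et al., 2016). Multi-step equations and cutting off large products of weights come from reinforcement learning (Munos et al., 2016; Duan and Wainwright, 2022; Daley et al., 2023). The result on breaks uses moment matching and unbiased estimation of polynomials, as in Lepski et al. (1999), Cai and Low (2011) and Tian et al. (2017).

Section 2 gives the model and the estimator. Section 3 states the results, Section 4 illustrates their size, and Section 5 concludes. Proofs are in the appendices.

## 2. Methodology

### 2.1. Model setup

Let $\{X_t\}_{t\ge1}$ be a Markov chain on $\mathbf X=[0,1]^d$, with transition densities $\pi_t(y|x)$ and marginal densities $\pi_t(x)$. We observe $X_1,\dots,X_{T+1}$, and $E_t$ denotes expectation given $X_1,\dots,X_t$. The known function $m:\mathbf X\to(0,M]$, with $M>1$, is the stochastic discount factor times gross dividend growth. Write $m_t=m(X_t)$ and $\Pi_{t,j}=m_{t+1}\cdots m_j$, with $\Pi_{t,t}=1$.

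Investors know the dynamics, so the P/D functions satisfy
$$f_t(X_t)=E_t\{m_{t+1}[1+f_{t+1}(X_{t+1})]\}. \tag{2}$$
If $E_tm_{t+1}\le\rho<1$, the unique bounded solution is $f_t(X_t)=E_t\sum_{j>t}\Pi_{t,j}$. It lies in $[0,H]$, where $H=\rho/(1-\rho)$. Our target is
$$f(x)=\frac{\sum_{t\le T}\pi_t(x)f_t(x)}{\sum_{t\le T}\pi_t(x)}. \tag{3}$$
This function minimizes $\sum_{t\le T}E[f_t(X_t)-g(X_t)]^2$ over $g$. It equals the time-invariant solution whenever there is one.

### 2.2. Two-stage estimation of a stopped Euler equation

One-step moment conditions identify the solution of the Euler equation for the pooled kernel $\sum_t\pi_t(x)\pi_t(y|x)/\sum_t\pi_t(x)$. That solution can differ from $f$ by a multiple of $\eta$; see Theorem 3.2(iii). Iterating (2) removes this bias but can make the variance explode. We therefore iterate up to a stopping time.

Fix a threshold $u\in[0,\infty]$, let $k=\lceil\log T/\log(1/\rho)\rceil$, and put
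$$\tau_t=\min\{j>t:\Pi_{t,j}>u\}\wedge(t+k)\wedge(T+1),\qquad Y_t=\sum_{j=t+1}^{\tau_t}\Pi_{t,j},\qquad W_t=\Pi_{t,\tau_t}.$$
Then $f_t(X_t)=E_t[Y_t+W_tf_{\tau_t}(X_{\tau_t})]$. Partition $\mathbf X$ into cubes of side $h$. Let $\phi$ be a basis of the functions that are polynomials of degree less than $s$ on each cube.

> **Algorithm 1: The stopped two-stage estimator**
>
> 1. For $t\le T$, let $\Phi$ have rows $\phi(X_t)'$, let $\Psi$ have rows $[\phi(X_t)-W_t\phi(X_{\tau_t})]'$, and let $Y$ have entries $Y_t$.
> 2. Stage 1: $\hat\Psi=\Phi(\Phi'\Phi)^{-1}\Phi'\Psi$.
> 3. Stage 2: $\hat f(x)=\phi(x)'(\hat\Psi'\hat\Psi)^{-1}\hat\Psi'Y$. Set $\hat f=0$ if an inverse does not exist.

The choice $u=0$ gives the unpenalized estimator of CHL with a piecewise polynomial basis.

## 3. Large sample properties

**Assumption 3.1.** (i) $0<\pi_L\le\pi_t(x)\le\pi_U$ for all $t$ and $x$. (ii) For all bounded $g_1,\dots,g_T$,
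$$\operatorname{var}\sum_t g_t(X_t)\le C_0\sum_tEg_t(X_t)^2.$$

Part (i) corresponds to Assumption 3.8 of CHL. Part (ii) holds when maximal correlations are summable.

**Assumption 3.2.** At every date and state, $E_tm_{t+1}\le\rho<1$ and $E_tm_{t+1}^\kappa\le1$, where $\kappa>1$.

The first inequality implies the second with $\kappa=1+\log(1/\rho)/\log M$, so some $\kappa$ always exists. For i.i.d. states, the positive root of $Em^\kappa=1$, when there is one, is Kesten's tail index of $\sum_j\Pi_{t,j}$.

**Assumption 3.3.** $|f|_s\le L$, where $L>0$ and $s>d/2$. Here $|f|_s$ is the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$.

**Assumption 3.4.** $\|f_t-f\|_\infty\le\eta$ for $t\le T+1$.

The bound $\eta\in[0,H]$ may depend on $T$, and $\eta=H$ is no restriction. Let $\mathcal P_T(\eta)$ be the class of chains satisfying Assumptions 3.1–3.4, with all other constants fixed. We estimate $f$ at a fixed point $x_0$.

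### 3.1. The stopped two-stage estimator

**Theorem 3.1** (*Upper bound*).

*(i) Let $\kappa>2$, $u=\infty$ and $h^s\asymp r_T^0$. Then $\hat f(x_0)-f(x_0)=O_p(r_T^0)$, uniformly over $\mathcal P_T(H)$.*

*(ii) Let $1<\kappa<2$ and $r_T^0(\log T)^{2\kappa'}\le\eta\le H$. Take $h^s\asymp r_T(\eta)$ and $u=[\eta/r_T(\eta)]^{1/(\kappa-1)}$. Then $\hat f(x_0)-f(x_0)=O_p(r_T(\eta))$, uniformly over $\mathcal P_T(\eta)$.*

The theorem needs neither compactness of the pricing operators nor a rank condition on the instruments. Stopping makes the sample equation a contraction.

### 3.2. A lower bound for all estimators

The lower bounds perturb an i.i.d. benchmark with density $\pi$.

**Assumption 3.5.** (i) $m$ depends only on the first coordinate, is $\lceil s\rceil$ times continuously differentiable, and has a nowhere vanishing derivative. (ii) $\pi$ is a continuous density with values in $[\pi_L,\pi_U]$, and $\rho_0=\int m\pi<\rho$. (iii) $x_0$ is interior to $\mathbf X$.

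**Assumption 3.6.** (i) $\int m^\kappa\pi<1$. (ii) If $\kappa<2$, there is $b>1$ with
$$\rho_0=\frac{b+b^{\kappa-1}}{1+b^\kappa},$$
such that $b$ and $1/b$ are interior to the range of $m$ and differ from $m(x_0)$. (iii) $C_0\ge3$, and if $\kappa<2$, then $C_0$ exceeds a constant depending only on $b$ and $\kappa$.

Assumption 3.5(i) covers the power utility specification of CHL when risk aversion differs from one. Assumption 3.6 says that the class is not too narrow. To see that it can be met, suppose $\min m<1<\max m$ and $1<\kappa<2$. Pick any $b>1$ satisfying the range conditions. The displayed $\rho_0$ lies in $(1/b,1)$, and we may take $\pi$ concentrated near $\{m=\rho_0\}$. Both assumptions then hold once $\rho,\pi_L,\pi_U,C_0$ are loose enough.

**Theorem 3.2** (*Lower bound*). *Suppose Assumptions 3.5 and 3.6 hold. There is $c>0$ such that the following hold for all large $T$, with infima over all estimators.*

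*(i) For any $\kappa>1$,*
$$\inf_{\tilde f}\sup_{\mathcal P_T(0)}P\{|\tilde f-f(x_0)|\ge c\,r_T^0\}\ge\tfrac14.$$

*(ii) If $1<\kappa<2$ and $r_T^0\le\eta\le H$, then*
$$\inf_{\tilde f}\sup_{\mathcal P_T(\eta)}P\{|\tilde f-f(x_0)|\ge c\,r_T(\eta)\}\ge\tfrac14 .$$
*This remains true if we also require $\pi_t=\pi$ and $|f_t|_s\le L$ for all $t$, transition operators of finite rank, and geometrically decaying maximal correlations.*

*(iii) If $1<\kappa<2$, $0<\eta\le H$ and $T$ is even, then for some chain in $\mathcal P_T(\eta)$ the solution of the pooled Euler equation differs from $f$ at $x_0$ by at least $c\eta$.*

Part (i) is the classical argument of Stone (1980), included for completeness. Part (ii) is the main lower bound. With Theorem 3.1, it shows that for $1<\kappa<2$ the minimax rate is $\max\{r_T^0,r_T(\eta)\}$. This is exact up to constants when $\eta\ge r_T^0(\log T)^{2\kappa'}$. For smaller $\eta$ it is exact up to a power of $\log T$, because the classes are nested.

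The construction places a small price deviation near $x_0$. Along the subsequent path, the deviation grows when $m$ is high and shrinks when $m$ is low. It affects the conditional mean of $m$ only if it reaches a size of order $\eta$, which is rare. Until then its sign is carried by the state, in a code that changes at every date. Each date is observed once, so the code cannot be learned.

### 3.3. Small structural breaks

Let $\mathcal B_T(n,\epsilon)$ be the class of independent sequences such that

- $\pi_t$ is continuous and constant over each regime $\{in+1,\dots,(i+1)n\}$;
- $|\pi_t/\pi-1|\le\epsilon$ for all $t$;
- Assumption 3.3 holds.

Estimators may use $n$, $\epsilon$ and $\pi$.

Put $\sigma^2=\int(m-\rho_0)^2\pi$ and $\operatorname{Ent}(\vartheta)=-\vartheta\log\vartheta-(1-\vartheta)\log(1-\vartheta)$. Define
$$\Gamma(\vartheta)=\begin{cases}\vartheta\log\dfrac{\sigma^2}{(1-\rho_0)^2}-\operatorname{Ent}(\vartheta),&0\le\vartheta\le1-\rho_0,\\[2mm] \vartheta\log\sigma^2+(1-\vartheta)\log\rho_0^2+\operatorname{Ent}(\vartheta),&1-\rho_0\le\vartheta\le1.\end{cases}$$
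If $\int m^2\pi>1$, then $\Gamma$ has a smallest positive zero $\vartheta^*$ (Lemma B.4). Set
$$n_T^*=\frac{\alpha}{\vartheta^*}\,\frac{\log T}{\log(1/\epsilon)} .$$

**Theorem 3.3** (*Critical regime length*). *Suppose Assumption 3.5 holds, and fix $\iota\in(0,1)$. There is $\epsilon_0>0$ such that the following hold for each fixed $\epsilon\in(0,\epsilon_0)$ and each sequence $n=n_T\ge1$.*

*(i) If $\int m^2\pi<1$, some estimator of $f(x_0)$ has error $O_p(r_T^0)$ uniformly over $\mathcal B_T(n,\epsilon)$.*

*(ii) The same is true if $\int m^2\pi>1$ and $n\ge(1+\iota)n_T^*$.*

*(iii) If $\int m^2\pi>1$ and $n\le(1-\iota)n_T^*$, there is $\beta>0$ with*
$$\liminf_{T\to\infty}\ \inf_{\tilde f}\sup_{\mathcal B_T(n,\epsilon)}P\{|\tilde f-f(x_0)|\ge T^\beta r_T^0\}\ge\tfrac12 .$$

Thus the threshold $\kappa=2$ does not depend on the special dynamics behind Theorem 3.2. Arbitrarily small breaks can destroy the regression rate, even when their dates are known and their spacing tends to infinity.

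## 4. Numerical illustration

For an i.i.d. lognormal $m$ with log standard deviation $\sigma_m$ and P/D ratio $f_0$, the root of $Em^\kappa=1$ is
$$\kappa=1+2\log(1+1/f_0)/\sigma_m^2.$$
A lognormal variable is unbounded, so the following numbers only indicate magnitudes. We take $f_0=30$, $s=2$ and $d=1$.

| $\sigma_m$ | $\kappa$ | Rate exponent for fixed $\eta>0$ | $\alpha/\vartheta^*$ |
|---|---|---|---|
| 0.2 | 2.64 | 0.40 | no threshold |
| 0.3 | 1.73 | 0.35 | 13 |
| 0.4 | 1.41 | 0.25 | 23 |
| 0.5 | 1.26 | 0.19 | 38 |

The power utility calibration of CHL has $\sigma_m\approx0.06$, so its i.i.d. version is far inside the robust region. Annual discount factor volatilities of the size suggested by the Hansen and Jagannathan (1991) bound correspond to the last rows.

## 5. Conclusion

Under our assumptions, the robustness of two-stage Euler equation estimation extends to time-varying prices at no cost in rate when $\kappa>2$. When $1<\kappa<2$, the cost is given by (1). For independent states with small breaks, a loss occurs when $Em^2>1$ and regimes are shorter than $n_T^*$. We have not treated the boundary case $\kappa=2$, adaptation to unknown $(s,\kappa,\eta)$, or the critical regime length for dependent states and unknown break dates.

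## Appendix A. Proofs of theorems

The positive constants $c,C$ may change from line to line. They do not depend on $T$, $\eta$ or the member of the class. We use two standard tools.

*Freedman's (1975) inequality.* If $S$ is a sum of martingale differences bounded by $K$, with predictable variation $\langle S\rangle$, then
$$P(|S|\ge y,\ \langle S\rangle\le v)\le2\exp\{-y^2/(2v+2Ky/3)\}.$$

*The two-prior bound* (Tsybakov, 2009, Section 2.7.4). Suppose two priors, indexed by $\theta=\pm1$, each give probability at least $1-\pi_*$ to members of the class with $\theta[f(x_0)-f_*]\ge\delta$, for a constant $f_*$. Suppose the two mixture laws of the data are at total variation distance $D$. Then every estimator errs by at least $\delta$, with probability at least $(1-D)/2-\pi_*$, at some member of the class.

### A.1. Proof of Theorem 3.1

Write $N=Th^d$ and let $r$ be the claimed rate. In case (i), set $\eta=H$ and $V=1$. In case (ii), set $V=u^{2-\kappa}$. There, (1) gives
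$$N\asymp u^\kappa/\eta^2,\qquad u/N\le Cr,\qquad u^{\kappa-1}=\eta/r=(\eta/r_T^0)^{(2s+d)/(\kappa's+d)}\ge\log^4T. \tag{A.1}$$
In both cases $V/N\asymp r^2$ and $r\ge r_T^0$. Since $s>d/2$, it follows that $h^{-d}/N\to0$.

*Step 1: the design.* For a cube $Q$ of the partition, let $\phi_Q$ collect the monomials of degree less than $s$ in coordinates rescaled to the unit cube, multiplied by $1_Q$. Put $G_Q=N^{-1}\sum_t\phi_Q(X_t)\phi_Q(X_t)'$.

By Assumption 3.1, the eigenvalues of $EG_Q$ lie in $[c,C]$ and the entries of $G_Q$ have variance at most $C/N$. By Chebyshev's inequality, all $G_Q$ have eigenvalues in $[c/2,2C]$ outside an event of probability $O(h^{-d}/N)$. We work on this good event. On it, each cube contains $O(N)$ observations.

*Step 2: an error inequality.* For $x\in Q$, define
$$S[v_t](x)=\phi_Q(x)'G_Q^{-1}N^{-1}\sum_t\phi_Q(X_t)v_t.$$
The two-stage estimator is just identified, so it solves $\hat f=S[Y_t+W_t\hat f(X_{\tau_t})]$. Let $U_t=Y_t+W_tf_{\tau_t}(X_{\tau_t})-f_t(X_t)$ and
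$$R_{1Q}=\frac1N\sum_t\phi_Q(X_t)(f_t-f)(X_t),\quad R_{2Q}=\frac1N\sum_t\phi_Q(X_t)U_t,\quad R_{3Q}=\frac1N\sum_t1_Q(X_t)W_t .$$
The map $g\mapsto S[W_tg(X_{\tau_t})]$ has sup norm at most $C\max_QR_{3Q}$. When this is less than one, $\Phi'\Psi$ is invertible. Moreover,
$$Y_t+W_t\hat f(X_{\tau_t})=f(X_t)+(f_t-f)(X_t)+U_t+W_t(\hat f-f_{\tau_t})(X_{\tau_t}).$$
Since $S$ reproduces polynomials,
$$\sup_Q|\hat f-f|\le C\{h^s+|R_{1Q}|+|R_{2Q}|+R_{3Q}(\eta+\|\hat f-f\|_\infty)\}. \tag{A.2}$$

*Step 3: one cube.* By (3), $ER_{1Q}=0$. Assumption 3.1 and Lemma B.1 therefore give
$$E|R_{1Q}|^2\le C/N,\qquad E|R_{2Q}|^2\le CV/N,\qquad ER_{3Q}\le C(u^{1-\kappa}+1/N). \tag{A.3}$$

*Step 4: all cubes.* We show that $\max_QR_{3Q}=o_p(1)$ and $\max_Q|R_{2Q}|=O_p(\eta)$.

In case (i), Lemma B.1(a) gives $E\sum_QR_{3Q}\le C/N$, and (A.3) gives $E\sum_Q|R_{2Q}|^2\le Ch^{-d}/N\to0$.

In case (ii), let $W_t'=W_t1\{W_t>u\}$, which is at most $Mu$. Both $U_t$ and $W_t'-E_tW_t'$ are determined by date $t+k$ and bounded by $Cku$. By Lemma B.1, they have $E_t$-mean zero and $E_t$-variance at most $CV$. Split each sum over $t$ into its $k$ residue classes modulo $k$, each of which is a martingale. By Freedman's inequality and a union bound, with probability tending to one, both $|R_{2Q}|$ and $|N^{-1}\sum_t1_Q(X_t)(W_t'-E_tW_t')|$ are at most
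$$Ck\left(\sqrt{V\log T/N}+ku\log T/N\right)\le Cr\log^3T\le C\eta/\log T$$
for every $Q$. Lemma B.1(a) then yields
$$\max_QR_{3Q}\le Cu^{1-\kappa}+C\eta/\log T+O_p(1/N)=o_p(1).$$

Finally, $|R_{1Q}|\le C\eta$ and $h^s\le C\eta$. Maximizing (A.2) over $Q$ gives $\|\hat f-f\|_\infty=O_p(\eta)$. Insert this into (A.2) for the cube containing $x_0$. By (A.3), the error there is
$$O_p\big(h^s+\sqrt{V/N}+\eta u^{1-\kappa}+1/N\big)=O_p(r).\qquad\square$$

### A.2. Proof of Theorem 3.2

Let $f_0=\rho_0/(1-\rho_0)$. Let $\varphi$ be the function of Lemma B.2, supported in a cube $B$ of side $h$ centered at $x_0$. A *slab* is a set defined by restricting the first coordinate to an interval. The *mass* of a set is its probability under $\pi$.

Since $m$ is strictly monotone, a combination of two smooth bumps in any given slab can have prescribed integrals against $\pi$ and $m\pi$. We also use
$$-\log(1+y)\le-y+y^2\qquad(|y|\le1/2). \tag{A.4}$$

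**Part (i).** Take a bounded $\psi$, supported away from $B$, with $\int\psi\pi=0$ and $\int m\psi\pi=1-\rho_0$. For $\theta=\pm1$, consider the kernel $\pi(y)[1+\theta\delta\varphi(x)\psi(y)]$.

This kernel preserves $\pi$, states two dates apart are independent, and $f_0+\theta\delta\varphi$ solves (2). For small $\delta$ and $h=(C\delta)^{1/s}$, the stationary chain lies in $\mathcal P_T(0)$. By (A.4), the Kullback–Leibler divergence of the i.i.d. law from it is at most $CT\delta^2h^d$. Take $\delta=cr_T^0$, and apply Pinsker's inequality and the two-prior bound.

**Part (ii).** Put
$$a=1/b,\qquad p=\frac1{1+b^\kappa},\qquad q=1-p,\qquad \lambda=p/q=b^{-\kappa},\qquad\Lambda=b^{\kappa-1}.$$
Then
$$pb+qa=\rho_0,\qquad pb^\kappa+qa^\kappa=1,\qquad pb\Lambda=q,\qquad qa/\Lambda=p. \tag{A.5}$$
The construction has two parameters, an integer $J\ge1$ and an amplitude $\bar z\in(0,\bar z_0]$. We first fix a small constant $\gamma>0$ and then a small constant $\bar z_0$. No constant depends on $J$ or $\bar z$.

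*Step 1: price levels.* For $0\le\ell<J$, let
$$w_\ell=\gamma\Lambda^{(\ell-J)/s},\qquad b_\ell=b-w_\ell/p,\qquad a_\ell=a+w_\ell/q,$$
so that $pb_\ell+qa_\ell=\rho_0$. Lemma B.3 provides numbers with $z_{-1}=z_0=0$, $z_J=\bar z$ and
$$z_\ell=pb_\ell z_{\ell+1}+qa_\ell z_{\ell-1}\ \ (0<\ell<J),\qquad 0\le z_\ell\le\bar z\Lambda^{\ell-J},\qquad \delta:=pb_0z_1\asymp\bar z\Lambda^{-J}. \tag{A.6}$$
Set $h=(\delta/\gamma)^{1/s}$, so that $|\delta\varphi|_s\le C\gamma\le L/2$. The ratio $h/w_0$ tends to zero with $\bar z_0$, uniformly in $J$.

*Step 2: a smooth function taking these levels.* The $w_\ell$ are geometric and $m$ is bi-Lipschitz in the first coordinate. Hence there are pairwise disjoint slabs $I_\ell^\uparrow$ and $I_\ell^\downarrow$ of width $cw_\ell$, centered on $\{m=b_\ell\}$ and $\{m=a_\ell\}$, on which $a\le m\le b$. For small $\gamma$, they avoid a fixed neighborhood of $x_0$ and two further fixed slabs $I'$ and $I''$. We take these last three sets to be disjoint.

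Fix a smooth $\chi$ supported in $(-1,1)$, with $|\chi|\le1$, such that each of $\{\chi=1\}$ and $\{\chi=-1\}$ contains an interval on each side of zero. Rescale $\chi$ to each slab, and define
$$z=z_{\ell+1}\chi\ \text{ on }I_\ell^\uparrow,\qquad z=z_{\ell-1}\chi\ \text{ on }I_\ell^\downarrow.$$
On $I'$, let $z$ be a combination of two fixed smooth bumps, with coefficients $O(\bar z)$, chosen so that $\int z\pi=\int mz\pi=0$. Put $z=0$ elsewhere. The supports are disjoint, so (A.6) gives $\|z\|_\infty\le C\bar z$ and $|z|_s\le C\bar z/\gamma^s\le L/2$.

*Step 3: cells.* Let $v_0=\pi(B)/2$ and $v_\ell=v_0(\lambda^\ell-\lambda^J)/(1-\lambda^J)$. Then $v_J=0$ and
$$v_\ell=pv_{\ell-1}+qv_{\ell+1}\ \ (0<\ell<J),\qquad (1-\lambda)\lambda^\ell\le v_\ell/v_0\le\lambda^\ell\ \ (0\le\ell<J). \tag{A.7}$$
For each $0\le\ell<J$ and each sign $e=\pm1$, choose two sets, called cells:

- a subset of $I_\ell^\uparrow\cap\{\chi=e\}$ of mass $pv_\ell$ on which $m$ has $\pi$-mean $b_\ell$, assigned level $\ell+1$;
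- a subset of $I_\ell^\downarrow\cap\{\chi=e\}$ of mass $qv_\ell$ on which $m$ has $\pi$-mean $a_\ell$, assigned level $\ell-1$.

These exist because, on each side of the center of the slab, $\{\chi=e\}$ has mass at least $cw_\ell\ge v_0$. Moving the required mass continuously from one side to the other gives the required mean.

Let $D_\ell$ be the union of these four cells, of mass $2v_\ell$, and let $D=\bigcup_\ell D_\ell$. Write $e(x)$ for the sign of the cell containing $x$. On a cell of level $j$ we have $z(x)=e(x)z_j$.

Put $A_0=B$. For $0<\ell<J$, let $A_\ell$ be the union of the cells of level $\ell$. Let $A=\bigcup_{0\le\ell<J}A_\ell$. Cells of level $-1$, $0$ or $J$ lie outside $A$. By (A.7),
$$\pi(A_\ell)=2v_\ell=\pi(D_\ell),\qquad \pi(A)=\pi(D)\le Ch^d.$$

*Step 4: dynamics.* Let $\bar\pi(\cdot|x)$ be $\pi$ conditioned on $D_\ell$ if $x\in A_\ell$, and $\pi$ conditioned on $D^c$ if $x\notin A$. This kernel preserves $\pi$, and $m$ has conditional mean $\rho_0$ under it at every state.

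Take a bounded $\psi$ supported in $I''$, with $\int\psi\pi=0$ and $\int m\psi\pi=(1-\rho_0)\pi(D^c)$. For $\theta=\pm1$ and a deterministic sequence of signs $\omega=(\omega_t)$, let $X_1\sim\pi$ and
$$\pi_t(y|x)=\bar\pi(y|x)[1+\xi_t(x,y)],\qquad \xi_t(x,y)=\begin{cases}\theta\varphi(x)\,\omega_{t+1}e(y),&x\in B,\\ \omega_te(x)\,\omega_{t+1}e(y),&x\in A\setminus B,\\ \omega_tz(x)\,\psi(y),&x\notin A.\end{cases}$$
These are transition densities of finite rank. They preserve $\pi$, because $\int_B\varphi\pi=0$, $\int_{A_\ell}e\pi=0$ for $\ell\ge1$, and $\int_{A^c}z\pi=0$.

*Step 5: prices.* We claim that $f_t=f_0+g_t$, where $g_t=\theta\delta\varphi+\omega_tz$. Since $(1+f_0)(1-\rho_0)=1$, equation (2) reduces to
$$\frac{E_tm_{t+1}-\rho_0}{1-\rho_0}+E_t[m_{t+1}g_{t+1}(X_{t+1})]=g_t(X_t).$$
There are three cases.

- For $x\in A_\ell$ with $\ell\ge1$, the first term is zero, because paired cells have equal masses and equal means of $m$. The second is $\omega_te(x)(pb_\ell z_{\ell+1}+qa_\ell z_{\ell-1})=\omega_tz(x)$.
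- For $x\in B$, the first term is zero and the second is $\theta\varphi(x)pb_0z_1=\theta\delta\varphi(x)$.
- For $x\notin A$, the first term is $\omega_tz(x)$. The second is zero, because $\psi g_{t+1}=0$ and $\int_{D^c}m\varphi\pi=\int_{D^c}mz\pi=0$.

This proves the claim. Hence $f(x_0)=f_0+\theta\delta\varphi(x_0)$ for every $\omega$. Also $|f_t|_s\le L$, $|f|_s\le L$ and $\|f_t-f\|_\infty\le C\bar z$.

We next verify Assumption 3.2. From $x\in A$, the variable $m_{t+1}$ lies in $[a,b]$ and has mean $\rho_0$. Convexity and (A.5) give $E_tm_{t+1}^\kappa\le1$. From $x\notin A$, for small $\bar z_0$,
$$E_tm_{t+1}\le\rho_0+C\bar z\le\rho,\qquad E_tm_{t+1}^\kappa\le\frac{1+C\bar z}{\pi(D^c)}\int m^\kappa\pi\le1 .$$

*Step 6: mixing.* Let $P_t$ be the transition operator on $L^2(\pi)$ and let $\mathsf Eg=\int g\pi$. Write
$$P_t-\mathsf E=R_t+N_t,\qquad R_t=1_AP_t,\qquad N_t=1_{A^c}P_t-\mathsf E.$$
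Then $\|R_t\|\le1$, and the Hilbert–Schmidt norm of $N_t$ is at most $C(\pi(D)^{1/2}+\bar z)$.

Let $R$ be the analogue of $R_t$ for $\bar\pi$. We have $|R_tg|\le2R|g|$. The function $R|g|$ is constant on each $A_\ell$ and zero off $A$. On such functions every $R_t$ equals $R$, and acts by
$$(Rg)_\ell=pg_{\ell+1}1\{\ell+1<J\}+qg_{\ell-1}1\{\ell>1\}.$$
In the sequence space with weights $\lambda^\ell$, each of these two terms has norm at most $\sqrt{pq}$. By (A.7),
$$\|R_t\cdots R_{t+j-1}\|\le2(1-\lambda)^{-1/2}(2\sqrt{pq})^{j-1}.$$
Since $2\sqrt{pq}<1$, we can fix $j=j(b,\kappa)$ making this at most $1/4$. For small $\bar z_0$,
$$\|P_t\cdots P_{t+j-1}-\mathsf E\|=\Big\|\prod_{i=t}^{t+j-1}(R_i+N_i)\Big\|\le\tfrac12.$$
The maximal correlation at lag $i$ is thus at most $2^{-\lfloor i/j\rfloor}$. Assumption 3.1(ii) holds when $C_0\ge4j$.

*Step 7: the likelihood.* Let $\mathbb Q$ be the law of the stationary chain with kernel $\bar\pi$. Let $\mathbb P_\theta$ be the mixture law when the $\omega_t$ are independent fair signs. Then $d\mathbb P_\theta/d\mathbb Q$ is the average over $\omega$ of $\prod_{t\le T}[1+\xi_t(X_t,X_{t+1})]$.

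Under $\mathbb Q$, $X_{t+1}\in D$ if and only if $X_t\in A$. Hence a maximal run of dates $i,\dots,j-1$ in $A$ starts in $B$, unless $i=1$, and $X_{i+1},\dots,X_j$ lie in cells. Put $s_t=\omega_te(X_t)$. If $X_i\in B$ and $j\le T$, the factors for dates $i,\dots,j$ are
$$[1+\theta\varphi(X_i)s_{i+1}]\ \prod_{t=i+1}^{j-1}[1+s_ts_{t+1}]\ \ [1+s_j|z(X_j)|\psi(X_{j+1})].$$
The signs $\omega_{i+1},\dots,\omega_j$ appear in no other factor. On expanding, only the empty product and the full product have nonzero average. The average is therefore
$$1+\theta\varphi(X_i)|z(X_j)|\psi(X_{j+1}).$$
A run that starts outside $B$, or is cut off by the end of the sample, has average one. So does each remaining factor.

At the end of a run, $|z(X_j)|$ equals $\bar z$ if the level is $J$ and zero otherwise. Consequently,
$$\frac{d\mathbb P_\theta}{d\mathbb Q}=\prod_{j\le T}[1+\theta\zeta_j\psi(X_{j+1})],\qquad|\zeta_j|\le\bar z\,1\{X_j\text{ has level }J\},$$
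where $\zeta_j$ depends only on $X_1,\dots,X_j$. Under $\mathbb Q$, $\psi(X_{j+1})$ has conditional mean zero, and level $J$ has mass $2pv_{J-1}\le Ch^d\lambda^J$. Since $\lambda^J=\Lambda^{-\kappa'J}\asymp(\delta/\bar z)^{\kappa'}$, inequality (A.4) gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\theta)\le CT\bar z^2h^d\lambda^J\le CT\,\bar z^{\,2-\kappa'}\delta^{\kappa'+d/s}. \tag{A.8}$$

*Step 8: choice of parameters.* Take $\bar z=c_1\eta$, with $c_1$ so small that all these chains lie in $\mathcal P_T(\eta)$. For $c_2<c_1$, let $J$ be the smallest integer with $\bar z\Lambda^{-J}\le c_2r_T(\eta)$. Since $r_T(\eta)\le\eta$, we have $J\ge1$ and $\delta\asymp c_2r_T(\eta)$.

By (1), the right side of (A.8) is at most $Cc_2^{\kappa'+d/s}$. For small $c_2$, Pinsker's inequality puts $\mathbb P_1$ and $\mathbb P_{-1}$ within total variation distance $1/2$. The two-prior bound proves (ii).

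**Part (iii).** Take $J=1$, $\bar z=c_1\eta$, $\theta=1$ and $\omega_t=(-1)^t$. Then $A=B$ and $\sum_{t\le T}\xi_t=0$. The pooled kernel is $\bar\pi$, whose Euler equation has solution $f_0$. But $f(x_0)-f_0=\delta\varphi(x_0)\ge c\eta$. $\square$

### A.3. Proof of Theorem 3.3

Put $\rho_t=\int m\pi_t$, so that $|\rho_t-\rho_0|\le\epsilon$. By independence, $f_t=\sum_{j\ge1}\rho_{t+1}\cdots\rho_{t+j}$ does not depend on the state. For $0\le l\le N$, define
$$c_l(N)=\sum_{j=l}^N\binom jl\rho_0^{\,j-l}\le(1-\rho_0)^{-l-1},\qquad V_l(N)=c_l(N)^2\sigma^{2l}\Big/\binom Nl. \tag{A.9}$$
Thus $c_l(N)$ is the $l$th Taylor coefficient of $\sum_{j=0}^Ny^j$ at $y=\rho_0$. Once $\epsilon$ has been fixed, constants may depend on it.

**Part (i).** For some $\kappa>2$ we have $\int m^\kappa\pi<1$. For small $\epsilon$, Theorem 3.1(i) applies with slightly wider density bounds.

**Part (ii).** Fix $\vartheta\in(\vartheta^*/(1+\iota),\vartheta^*)$. Let $n_0=\lceil(1+\iota)n_T^*\rceil$ and $\nu=\lfloor\vartheta(n_0-1)\rfloor$. Split every regime into blocks with lengths in $[n_0,2n_0]$.

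*Step 1: an estimator of $f_t$.* Number the blocks from the one containing $t$, which is block $0$. Let $\rho_{(i)}$ be the mean of $m$ in block $i$, and $n_{(i)}$ the number of its dates after $t$. Then
$$f_t=\sum_{i\ge0}\Big(\prod_{i'<i}\rho_{(i')}^{\,n_{(i')}}\Big)\sum_{j=1}^{n_{(i)}}\rho_{(i)}^{\,j}.$$
Because $n_0\asymp\log T$, a bounded number of terms gives accuracy $1/T$. Keep only these terms.

Each factor has the form $F(\rho_{(i)})$, where $F$ is a polynomial with coefficients in $\{0,1\}$. Its degree is at most $N$, the number of dates other than $t$ in that block, and $\nu\le\vartheta N$. Let $Z_l$ be the average of $\prod_{j\in S}(m_j-\rho_0)$ over the $l$-element subsets $S$ of those dates. Estimate the factor by
$$\hat F=\sum_{l\le\nu}F^{(l)}(\rho_0)Z_l/l!.$$
Substitution gives an estimator $\hat f_t$ that is independent of $X_t$. For the last $O(\log T)$ dates, where some required blocks are not fully observed, set $\hat f_t=0$.

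*Step 2: bias.* Since $EZ_l=(\rho_{(i)}-\rho_0)^l$, the bias of $\hat F$ is at most $C[\epsilon/(1-\rho_0)]^\nu$ by (A.9). We have $\nu\log(1/\epsilon)\ge\alpha'\log T-O(1)$, where $\alpha'=\alpha(1+\iota)\vartheta/\vartheta^*>\alpha$. For small $\epsilon$, the bias is therefore $O(r_T^0)$.

*Step 3: second moments.* Let $Z_j^\circ$ be the analogue of $Z_j$ centered at $\rho_{(i)}$. Then
$$Z_l=\sum_{j\le l}\binom lj(\rho_{(i)}-\rho_0)^{l-j}Z_j^\circ,\qquad E(Z_j^\circ)^2\le[(1+\epsilon)\sigma^2]^j\Big/\binom Nj .$$
The sum $\sum_{l\ge j}c_l(N)\binom lj\epsilon^{l-j}$ equals $c_j(N)$ evaluated at $\rho_0+\epsilon$. By Minkowski's inequality,
$$(E\hat F^2)^{1/2}\le\sum_{j\le\vartheta N}V_j(N)^{1/2},$$
with $(\rho_0,\sigma^2)$ replaced by $(\rho_0+\epsilon,(1+\epsilon)\sigma^2)$. Lemma B.4(c) bounds this sum.

Factors from different blocks are independent, and there are boundedly many. Hence $E\hat f_t^2\le C$. Except at the final dates, also $|E\hat f_t-f_t|\le Cr_T^0$.

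*Step 4: smoothing.* Use the estimator $S[\hat f_t](x_0)$, with $S$ as in Section A.1 and $h^s\asymp r_T^0$. Let $Q$ be the cube containing $x_0$. The approximation error and $R_{1Q}$ are $O_p(r_T^0)$ as before. It remains to bound
$$(Th^d)^{-1}\sum_t\phi_Q(X_t)(\hat f_t-f_t).$$
Its mean is $O(r_T^0+\log T/T)$. Terms more than $C\log T$ dates apart are independent, and each term has second moment $O(h^d)$.

For $t'\ne t$, the estimator $\hat f_t$ is affine in $m_{t'}$, with coefficients independent of $X_t$ and $X_{t'}$. As $m_{t'}$ is bounded and has variance at least $(1-\epsilon)\sigma^2$, Step 3 implies $E[\hat f_t^2|X_t,X_{t'}]\le C$. The covariance of two distinct terms is thus $O(h^{2d})$. The variance of the normalized sum is $O((1+h^d\log T)/(Th^d))$, which is $O((r_T^0)^2)$.

**Part (iii).** By Lemma B.4(b), choose $\vartheta<1$ with $\vartheta^*<\vartheta<\vartheta^*/(1-\iota)$ and $\Gamma(\vartheta)>0$. Let $k$ now denote the largest multiple of $n$ not exceeding $(1-\iota)n_T^*$, so that $k\ge(1-\iota)n_T^*/2$. Put
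$$\nu=\lfloor\vartheta k\rfloor,\qquad \tilde m=(m-\rho_0)/\sigma,\qquad \epsilon'=\epsilon/\|\tilde m\|_\infty\le\epsilon.$$

*Step 1: the priors.* Divide time into blocks of $2k$ dates. Independently for each block, draw $I\sim\mathrm{Bin}(\nu,1/2)$ and set $U=\epsilon'I/\nu$ and $\omega=(-1)^{\nu-I}$. Use the density
$$\pi(1+\theta\omega\mu\varphi)\ \text{ on the first }k\text{ dates},\qquad \pi(1+U\tilde m)\ \text{ on the last }k\text{ dates}.$$
Here $\varphi$ is from Lemma B.2, and $h$ and $\mu\le\epsilon$ are chosen below. The mean of $m$ is $\rho_0$ in the first half and $\rho_0+\sigma U$ in the second. So the $f_t$ do not depend on $\theta$, $\mu$ or $h$.

For a polynomial $F$, the expectation $E[\omega F(U)]$ is $2^{-\nu}$ times a $\nu$th finite difference. Therefore
$$E[\omega F(U)]=\gamma_\nu\,\frac{EF^{(\nu)}(\tilde U)}{\nu!},\qquad\gamma_\nu=\nu!\Big(\frac{\epsilon'}{2\nu}\Big)^\nu\ge\Big(\frac{\epsilon'}{6}\Big)^\nu, \tag{A.10}$$
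where $\tilde U$ is a sum of $\nu$ independent uniform variables on $[0,\epsilon'/\nu]$.

*Step 2: separation.* Let $\Delta=(2k)^{-1}\sum E[\omega f_t]$, summed over the first half of a block. Each such $f_t$ is a polynomial in $\rho_0+\sigma U$ whose coefficients are nonnegative and independent of $I$. At the last date of the first half, it contains the terms $\sum_{j=1}^k(\rho_0+\sigma U)^j$. By (A.10),
$$\Delta\ge\gamma_\nu\sigma^\nu c_\nu(k)/(2k). \tag{A.11}$$
We have $c_\nu(k)\ge1$ and $\nu\log(1/\epsilon)\le\alpha(1-\iota)(\vartheta/\vartheta^*)\log T$. For small $\epsilon$ and large $T$, it follows that $\Delta\ge T^{-\alpha_1}$ for some $\alpha_1<\alpha$. For $0<\beta<(\alpha-\alpha_1)/2$, set
$$\delta=T^{2\beta}r_T^0,\qquad\mu=\delta/\Delta\to0,\qquad h=(C_1\delta)^{1/s}.$$

The target (3) takes the form
$$f=\frac{A_0+A_1\tilde m+\theta\mu A_2\varphi}{1+B_1\tilde m+\theta\mu B_2\varphi}=\bar f+\theta\mu\varphi\,\frac{A_2-B_2\bar f}{1+B_1\tilde m+\theta\mu B_2\varphi},\qquad\bar f=\frac{A_0+A_1\tilde m}{1+B_1\tilde m}.$$
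Here $TA_0=\sum_{t\le T}f_t$. The quantities $TA_1$ and $TB_1$ sum $Uf_t$ and $U$ over second-half dates up to $T$. The quantities $TA_2$ and $TB_2$ sum $\omega f_t$ and $\omega$ over first-half dates up to $T$.

Redrawing one block changes each sum by $O(k)$, and by a geometrically decaying amount if the block starts after $T$. By the Efron–Stein inequality, each of the five coefficients has variance $O(k/T)$, which is $o(\delta^2)$. Also $EA_2=\Delta+O(k/T)$ and $EB_2=0$.

With prior probability tending to one, we therefore have $A_2=\Delta(1+o(1))$ and $B_2=o(\Delta)$. Moreover, $\bar f(x_0)$ is within $o(\delta)$ of a constant $f_*$ that does not depend on $\theta$. On this event, $\theta[f(x_0)-f_*]\ge c\delta$.

Since $|A_1|+|B_1|\le C\epsilon$, we have $|\bar f|_s\le C\epsilon$, with $C$ free of $\epsilon$. On the same event, the derivatives of $f-\bar f$ of order $j\le\lceil s\rceil$ are $O(\delta h^{-j})$, so $|f-\bar f|_s\le C/C_1$. For small $\epsilon$ and large $C_1$, the sequence belongs to $\mathcal B_T(n,\epsilon)$.

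*Step 3: indistinguishability.* Let $L_\pm=\prod[1\pm\mu\varphi(X_t)]$ over the first half of a block, and $L_U=\prod[1+U\tilde m(X_t)]$ over the second. Averaging over $I$, put $\bar G=EL_U\ge(1-\epsilon)^k$ and $G=E[\omega L_U]$. Relative to the benchmark, the mixture density of one block is
$$p_\theta=\tfrac12(L_++L_-)\bar G+\tfrac\theta2(L_+-L_-)G.$$
With integrals taken under the benchmark, the squared Hellinger distance between $p_1$ and $p_{-1}$ is at most
$$\int\frac{(p_1-p_{-1})^2}{p_1+p_{-1}}=\int\frac{(L_+-L_-)^2}{L_++L_-}\int\frac{G^2}{\bar G}\le Ck\mu^2h^d\,e^{2k\epsilon}\int G^2 .$$
Here we bounded the first integrand on the right by $2(\sqrt{L_+}-\sqrt{L_-})^2$ and used subadditivity of squared Hellinger distance over products.

The coefficient of $U^j$ in $L_U$ is the $j$th elementary symmetric polynomial of the $\tilde m(X_t)$. These polynomials are orthogonal, with squared norms $\binom kj$. By (A.10) and Jensen's inequality,
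$$\int G^2\le\gamma_\nu^2\sum_{i=0}^{k-\nu}\binom{\nu+i}{\nu}^2\binom k{\nu+i}\epsilon^{2i}\le\gamma_\nu^2\binom k\nu\sum_{i\ge0}\frac{(k\epsilon)^{2i}}{(i!)^2}\le\gamma_\nu^2\binom k\nu e^{2k\epsilon}.$$
The blocks are independent under the mixtures, and at most $T/k$ of them meet the sample. Using (A.11) and Lemma B.4(a), the squared Hellinger distance for the whole sample is at most
$$\frac{CT\delta^{2+d/s}k^2e^{4k\epsilon}}{V_\nu(k)}=T^{2\beta(2+d/s)}\exp\{-k[\Gamma(\vartheta)-4\epsilon+o(1)]\}.$$
Take $4\epsilon<\Gamma(\vartheta)/2$. Since $k\asymp\log T$, this tends to zero for small $\beta>0$. As $c\delta\ge T^\beta r_T^0$ eventually, the two-prior bound completes the proof. $\square$

## Appendix B. Lemmas with proofs

The first lemma controls the stopped present value.

**Lemma B.1.** *Suppose Assumption 3.2 holds. Let either $\kappa>2$, $u=\infty$ and $V=1$, or $1<\kappa<2$, $1\le u<\infty$ and $V=u^{2-\kappa}$. Then:*

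*(a) $\sum_{t\le T}E[W_t1\{W_t\le u\}]\le1+H$ and $E_t[W_t1\{W_t>u\}]\le u^{1-\kappa}$.*

*(b) $E_tU_t=0$ and $E_tU_t^2\le CV$.*

*(c) If $|w|\le1_Q$, then $E[\sum_tw(X_t)U_t]^2\le CV\sum_tP(X_t\in Q)$.*

**Proof.** (a) If $W_t\le u$, then $\tau_t=(t+k)\wedge(T+1)$. The $t$th term is thus at most $\rho^k+\rho^{T+1-t}$, and $\rho^k\le1/T$. For the second bound, $\Pi_{t,j}^\kappa$ is a supermartingale in $j$, so $E_tW_t^\kappa\le1$.

(b) Write $\tilde\Pi_{t,j}=\Pi_{t,j}1\{j<\tau_t\}$. We first show that
$$E_t\sum_{j\ge t}\tilde\Pi_{t,j}^2\le CV. \tag{B.1}$$
If $\kappa>2$, Hölder's inequality gives $E_jm_{j+1}^2\le\rho^{(\kappa-2)/(\kappa-1)}<1$, which implies (B.1).

If $\kappa<2$, let $K=\max\{M^{2-\kappa},1/(\kappa-1)\}$ and $F(y)=Ku^{2-\kappa}y^\kappa-y^2$. Then $F\ge0$ on $[0,Mu]$. Using $m^\kappa\le(2-\kappa)m+(\kappa-1)m^2$, we obtain for $0<y\le u$
$$F(y)-E_jF(ym_{j+1})\ge y^2\Big[\frac{1-E_jm_{j+1}^\kappa}{\kappa-1}+E_jm_{j+1}^2-1\Big]\ge\frac{(2-\kappa)(1-\rho)}{\kappa-1}\,y^2 .$$
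Apply this with $y=\Pi_{t,j}$ and sum over $t\le j<\tau_t$. Since $F(W_t)\ge0$ and $F(1)\le KV$, (B.1) follows.

The pricing errors $\varepsilon_{j+1}=m_{j+1}[1+f_{j+1}(X_{j+1})]-f_j(X_j)$ are bounded martingale differences. By telescoping, $U_t=\sum_{j\ge t}\tilde\Pi_{t,j}\varepsilon_{j+1}$. This gives (b).

(c) The sum equals $\sum_j[\sum_{t\le j}w(X_t)\tilde\Pi_{t,j}]\varepsilon_{j+1}$. For $t\le t'\le j$, we have $\tilde\Pi_{t,j}\tilde\Pi_{t',j}\le\Pi_{t,t'}\tilde\Pi_{t',j}^2$. By (B.1) at date $t'$, the second moment is at most
$$CV\sum_t\sum_{t'\ge t}E[1_Q(X_t)\Pi_{t,t'}].$$
Finally, $\sum_{t'\ge t}E_t\Pi_{t,t'}\le1+H$. $\square$

The next two lemmas supply ingredients for the lower bounds.

**Lemma B.2.** *Under Assumption 3.5, for small $h$ there is a smooth $\varphi$, supported in the cube of side $h$ centered at $x_0$, such that $|\varphi|\le1$, $\varphi(x_0)\ge\pi_L/\pi_U$ and $\int\varphi\pi=\int m\varphi\pi=0$. Its derivatives of order $j$ are $O(h^{-j})$, so $|\varphi|_s\le Ch^{-s}$.*

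**Proof.** Take a smooth bump $0\le\varphi_0\le1$ of width $h/4$, centered at $x_0$, with $\varphi_0(x_0)=1$. Let $\varphi_\pm$ be its translates by $\pm h/3$ in the first coordinate, and put $\mu_i=\int\varphi_i\pi$.

By monotonicity, the mean of $m$ under $\varphi_0\pi/\mu_0$ is a convex combination of its means under $\varphi_\pm\pi/\mu_\pm$. Call the weights $t_\pm$, and take
$$\varphi=(\min_i\mu_i)\,(\varphi_0/\mu_0-t_+\varphi_+/\mu_+-t_-\varphi_-/\mu_-).\qquad\square$$

**Lemma B.3.** *For small $\gamma$ there are numbers $z_\ell$, with $z_{-1}=z_0=0$ and $z_J=\bar z$, that satisfy (A.6) uniformly in $J$.*

**Proof.** Put $z_\ell=\bar z\Lambda^{\ell-J}y_\ell$. By (A.5), the recursion becomes
$$y_\ell=(q-w_\ell\Lambda)y_{\ell+1}+(p+w_\ell/\Lambda)y_{\ell-1},\qquad y_0=0,\quad y_J=1.$$
The two coefficients are positive and sum to at most one. They are the step probabilities of a killed random walk. Its probability of reaching $J$ before $0$ solves the recursion and lies in $[0,1]$.

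Couple this walk, started at $1$, with the walk that steps up with probability $q$ and down with probability $p$. The latter never reaches $0$ with probability $1-\lambda$, and its expected number of visits to any level is at most $1/(q-p)$. The two walks separate with probability $w_\ell\Lambda$ at each visit to $\ell$. Since $\sum_\ell w_\ell\le C\gamma$,
$$y_1\ge1-\lambda-\frac{\Lambda}{q-p}\sum_\ell w_\ell\ge\frac{1-\lambda}2.\qquad\square$$

The last lemma identifies $\Gamma$ as the growth rate of the variances in (A.9).

**Lemma B.4.** *Suppose $\rho_0^2+\sigma^2>1$.*

*(a) $|\log V_l(N)-N\Gamma(l/N)|\le3\log(N+1)$ for $0\le l\le N$.*

*(b) $\Gamma$ has a smallest positive zero $\vartheta^*<1$. It is negative on $(0,\vartheta^*)$ and positive immediately to the right of $\vartheta^*$.*

*(c) For $\vartheta<\vartheta^*$, the sum $\sum_{l\le\vartheta N}V_l(N)^{1/2}$ is bounded, uniformly in $N$ and in parameters sufficiently close to $(\rho_0,\sigma^2)$.*

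**Proof.** (a) The number $\binom jl\rho_0^{j-l}(1-\rho_0)^l$ is a binomial probability. If $l\le(1-\rho_0)N$, take $j=\lfloor l/(1-\rho_0)\rfloor\le N$. Then $l$ is a mode of $\mathrm{Bin}(j,1-\rho_0)$, so this probability is at least $1/(N+1)$. Hence $c_l(N)$ is within a factor $N+1$ of $(1-\rho_0)^{-l}$.

If $l\ge(1-\rho_0)N$, the terms of $c_l(N)$ are nondecreasing in $j$. Hence $c_l(N)$ is within a factor $N+1$ of $\binom Nl\rho_0^{N-l}$. In both cases, conclude by noting that $\binom Nl$ is within a factor $N+1$ of $e^{N\operatorname{Ent}(l/N)}$.

(b) The function $\Gamma$ is continuous. On $(0,1-\rho_0]$, the ratio $\Gamma(\vartheta)/\vartheta$ increases strictly from $-\infty$. On $[1-\rho_0,1]$, $\Gamma$ is strictly concave. It increases up to the point $\sigma^2/(\rho_0^2+\sigma^2)>1-\rho_0$, where it equals $\log(\rho_0^2+\sigma^2)>0$. These facts give (b).

(c) For $l\le\vartheta_0N$ we have $\binom Nl\ge\vartheta_0^{-l}$. If $\vartheta_0$ is small, (A.9) gives $V_l(N)\le C4^{-l}$. On $[\vartheta_0,\vartheta]$, part (b) and joint continuity give $\Gamma\le-c$ for all nearby parameters. By (a), the remaining terms sum to at most $(N+1)^{5/2}e^{-cN/2}$. $\square$
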